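\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hmu}{\widehat{\bm{\mu}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\off}{\mathsf{off}}
\allowdisplaybreaks

\title{Clustering Mixtures of Discrete Distributions\\ at Logarithmic Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

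\begin{document}
\maketitle

\begin{abstract}
We study exact clustering of $m$ samples from a mixture of $k$ product distributions on $\{0,1\}^n$, with mean entries at most $\sigma^2$ and weights at least $w$. Seif and Chen showed that Mitra's algorithm succeeds at squared separation of order $\sigma^2k(1+n/m)/w$, up to logarithms. We give a polynomial-time algorithm that removes the factor $k$ and replaces $n/m$ by $\sqrt{n/m}$. With polynomially many samples it also removes the factor $1/w$, both for polynomially sparse mixtures and for bipartite stochastic block models of any density. The resulting condition, $\Delta^2\gtrsim\sigma^2\log m$, is optimal up to a constant. No assumption is made on the singular values or on the diameter of the set of means.
\end{abstract}

\section{Introduction}

A mixture of product distributions on the hypercube is a basic model for unlabeled binary data. Each sample belongs to a hidden cluster, and given the cluster its features are independent. The main question is how far apart the cluster means must be for an efficient algorithm to label every sample correctly. When the data are sparse, with mean entries at most $\sigma^2\ll1$, the natural measure of signal is $\Delta^2/\sigma^2$, where $\Delta$ is the smallest distance between two means.

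The bipartite stochastic block model (B-SBM) is the special case in which the mean entries take two values. The samples are then the neighborhoods of the left vertices of a random bipartite graph. We show that, for the B-SBM and for general sparse mixtures, $\Delta^2/\sigma^2$ need only be logarithmic once polynomially many samples are available, however many clusters there are.

\subsection{Related Work}

Seif and Chen \cite{SC} analyzed an algorithm of Mitra \cite{Mitra}. Their main theorem gives exact clustering of the data matrix $\bA$ if
\begin{equation}\label{eq:SC}
\Delta^2\ge\frac{5000\,k\,\|\bA-\E\bA\|^2}{wm},\qquad m\sigma^2\gtrsim1,\qquad \Delta^2\ge\widetilde\Omega\Big(\frac{\sigma^2}{w}\Big).
\end{equation}
Typically $\|\bA-\E\bA\|^2\asymp\sigma^2(m+n)$, so balanced clusters need $\Delta^2/\sigma^2\gtrsim k^2(1+n/m)$.

For sparse bipartite graphs with $n\gg m$, deleting the diagonal of the Gram matrix improves the dependence on $n$ \cite{FP}. The optimal sparsity for exact recovery was reached in \cite{NST} for two communities, and in \cite{BT} for any fixed number under a spectral assumption. Qing \cite{Qing} lets $k$ grow, under conditions that are polynomial in $k$ and in a condition number. Giraud and Verzelen \cite{GV} treat sub-Gaussian mixtures without a spectral assumption. According to the review in \cite{CV}, the best spectral and semidefinite guarantees need a squared separation of at least $\sqrt{\min(k,n)}$ in units of the noise, up to logarithms, for every $m$.

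Higher moments do better. Sum-of-squares methods reach $\Delta\ge k^{\epsilon}$ \cite{HL,KSS}. Liu and Li \cite{LL} reach $\Delta^2\ge\log^{1+\epsilon}k$ for spherical Gaussians, and also treat translates of a known Poincar\'e distribution. Diakonikolas and Kane \cite{DK} reach $\Delta^2\gtrsim\log k$ for Gaussians whose pairwise distances are all comparable. See also \cite{DD} for Gaussian density estimation with unbounded means. These results do not give the scale $\sigma^2$ in our model. Bernoulli components are not translates of one another, and their sub-Gaussian variance proxy is of order $1/\log(e/\sigma^2)$. Two-valued means can be Gaussianized entry by entry (see \cite{CV}), but this costs logarithmic factors and again loses the factor $\sigma^2$.

We borrow the idea of testing pairs of samples through iteratively projected tensors from \cite{LL,DK}. Sample splitting and the Assignment step come from \cite{Mitra,SC}, and random splitting of coordinates is a standard device for product mixtures \cite{CR}. Two ingredients are, to our knowledge, new. The first is a diagonal correction that makes Bernoulli moment tensors positive semidefinite and nearly of low rank. The second is a recursion on disjoint sets of coordinates that handles all distance scales at a constant total cost in separation.

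\section{Setup}

\textbf{Notation:} $L=\log(m+n)$, and ``with high probability'' means with probability $1-O((m+n)^{-10})$. The symbols $\lesssim,\gtrsim$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_{\cV}$ for the orthogonal projection onto $\cV$, and $\off(\cdot)$ for a matrix with its diagonal set to zero. Index sets used as subscripts denote restrictions. A top-$K$ eigenspace belongs to the $K$ largest eigenvalues, and is the whole space if the dimension is below $K$. Running times refer to exact arithmetic, with eigendecompositions counted as polynomial-time operations.

\paragraph{(a) General mixtures of discrete distributions:}
The rows of $\bA\in\{0,1\}^{m\times n}$ fall into unknown clusters $U_1,\dots,U_k$, where $k\ge2$ and $|U_r|\ge wm$. The entries are independent, and a row in $U_r$ has mean $\bmu_r$. Let $\Delta=\min_{r\ne s}\|\bmu_r-\bmu_s\|$. All $\mu_{r,j}$ lie in an interval $[q,p]\subseteq[0,\sigma^2]$, with $0<\sigma\le1$. Let $\nu$ and $n_*$ satisfy
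\[
(p-\mu_{r,j})(\mu_{r,j}-q)\le\nu\quad\text{for all }r,j,\qquad \sum_{j}\mu_{r,j}(1-\mu_{r,j})\le n_*\sigma^2\quad\text{for all }r.
\]
The algorithm is given $k,w,\sigma,p,q,\nu,n_*$. The last four impose no restriction, since one may always take
\[
q=0,\qquad p=\sigma^2,\qquad \nu=\sigma^4/4,\qquad n_*=n .
\]
We put $h(x)=(x-p)(x-q)$, so that $-\nu\le h(\mu_{r,j})\le0$.

\paragraph{(b) Special case --- B-SBM:}
There are sets $V_1,\dots,V_k\subseteq[n]$, and $\mu_{r,j}$ equals $p$ for $j\in V_r$ and $q<p$ otherwise. Then $\Delta^2=(p-q)^2\Delta_V$, where $\Delta_V=\min_{r\neq s}|V_r\triangle V_s|$. We can take $\sigma^2=p$ and $\nu=0$.

\medskip
Exact clustering means recovering the partition $\{U_1,\dots,U_k\}$.

\section{The algorithm}

The main procedure, Testing, learns to decide whether two rows come from the same cluster. Centers uses it to estimate the means, and Assignment labels the remaining rows. When the dimension is very large or the samples are few, a simpler procedure, Voting, is used instead. Below, $I$ and $I'$ are disjoint sets of training rows, and $T=\lceil C_0L\rceil$ for a large absolute constant $C_0$.

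\medskip\noindent\underline{Testing:}
The input is an exponent $\eta\in(0,1]$, a large integer $P$, a subspace $\cV\subseteq\R^n$, and $P$ batches of $N$ \emph{observations}. An observation is a pair $(z,y)\in\R^n\times\R^n$, where $y_j$ serves as an estimate of $(\E z_j)^2$. Let $Z$ be the matrix with off-diagonal entries $z_jz_{j'}$ and diagonal $y$. The output is a test that should \emph{fire} exactly when $\E z\ne0$. Set
\begin{gather*}
c=\lceil 29/\eta\rceil,\qquad b=2c+68,\qquad B=b^2,\qquad H=100B^2,\qquad \Gamma=H^{2(c+23)},\\
t=\lfloor\log P/\log H\rfloor,\qquad K=P^{c+2},\qquad N=P^{2c+66}.
\end{gather*}

Take the complete $b$-ary tree of depth $g_0$, the least integer with $b^{g_0}\ge P^3$. Each node owns $t$ blocks of coordinates. Independently, each coordinate is put in at most one block of the whole tree, and a given block at depth $g$ receives it with probability $B^{-g}/(2t)$. These probabilities sum to at most $\frac12\sum_gb^{-g}\le1$.

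Consider a node at depth $g$ with blocks $J_1,\dots,J_t$. Let the columns of $Q_l$ be an orthonormal basis of $\{v_{J_l}:v\in\cV\}$, and let $n_l$ be their number. For an observation, define
\[
x_l=B^{-g/2}Q_l^\top z_{J_l},\qquad
X_l=\begin{pmatrix}1&x_l^\top\\ x_l&B^{-g}Q_l^\top Z_{J_l,J_l}Q_l\end{pmatrix},\qquad
\widetilde x=\bigotimes_{l=1}^t(1+\xi_l,\,x_l).
\]
The $\xi_l$ are independent, uniform on $[-1,1]$, and drawn afresh for each evaluation.

A leaf fires if $\max_l\|x_l\|\ge1$. Internal nodes are trained from the bottom up, with a separate batch for each pair $(g,l)$. Start from $\cW_0=\R$. For $l=1,\dots,t$, let $\chi_i$ indicate that no child of the node fires on the $i$-th observation of batch $(g,l)$, and put
\[
\widehat S_l=\frac1{N\Gamma^l}\sum_{i=1}^N\chi_i\,X_1^{(i)}\otimes\cdots\otimes X_l^{(i)} .
\]
Let $\cW_l$ be the top-$K$ eigenspace of the compression of $\widehat S_l$ to $\cF_l=\cW_{l-1}\otimes\R^{1+n_l}$. The node fires if one of its children fires or if $\|\Pi_{\cW_t}\widetilde x\|^2\ge KP^7$. The test fires if the root does.

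The full tensors are never formed. We store an orthonormal basis of $\cW_l$ in the coordinates of $\cF_l$, and compute compressions and projections one factor at a time. The cost is polynomial in $N$ and $n$.

\medskip\noindent\underline{Finding Centers:}
The input is $\eta$, the rows in $I'$, and a subspace $\cV$ of dimension at most $D$. With $C'_\eta$ the constant of Lemma~\ref{lem:test} below, set
\[
m_0=\lceil1600D/w^2\rceil,\qquad P=\max\{100m_0^2,\lceil C'_\eta\rceil\},\qquad \varsigma=\sigma^2+\nu P^{\eta}.
\]
Two rows $\ba,\ba'$ are turned into an observation by
\begin{equation}\label{eq:obs}
z_j=\frac{a_j-a_j'}{\sqrt{2\varsigma}},\qquad y_j=\frac{(a_j-a_j')^2-h(a_j)-h(a_j')}{2\varsigma}.
\end{equation}
The procedure is Algorithm~\ref{alg:centers}. All rows are drawn from $I'$ uniformly without replacement.

\begin{algorithm}[ht]
\caption{Centers}\label{alg:centers}
\begin{algorithmic}[1]
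\FOR{$T$ rounds}
\STATE Draw $P$ batches of $N$ pairs of rows, and run Testing.
\STATE Draw $m_0$ more rows, and join two of them if the test does not fire on that pair.
\STATE Average each connected component and project onto $\cV$. Call this set of points a candidate.
\ENDFOR
\STATE Choose a $k$-point candidate within Hausdorff distance $2\sigma$ of more than $T/2$ candidates.
\STATE \textbf{Output:} its points $\hmu_1,\dots,\hmu_k$, with every entry clipped to $[0,\sigma^2]$.
\end{algorithmic}
\end{algorithm}

\noindent\underline{Assignment:}
A row $\ba$ receives the label $\arg\min_r\|\ba-\hmu_r\|$.

\medskip\noindent\underline{Voting:}
Independently, put each column in $J_0$ with probability $1/2$, and otherwise in a uniformly chosen one of $J_1,\dots,J_T$. Let $\cX\subseteq\R^I$ be the span of the top $k$ left singular vectors of $\bA_{I,J_0}\bA_{I',J_0}^\top$, and let $\cV_l=\bA_{I,J_l}^\top\cX$. Block $l\ge1$ votes to separate two rows $\ba,\ba'$ if $\|\Pi_{\cV_l}(\ba-\ba')_{J_l}\|^2>200k\sigma^2$. The majority decides.

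\medskip
Algorithm~\ref{alg:all} combines the procedures. Its cases are those of Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{The overall algorithm}\label{alg:all}
\begin{algorithmic}[1]
\STATE Assign the rows independently and uniformly to six groups, forming three folds $(I,I')$.
\FOR{each fold}
\STATE In case (a), or in case (b) with $n_*>mL$, run Voting on all pairs of rows outside the fold.
\STATE In case (b) with $n_*\le mL$, run Centers with $\eta=1/10$, $D=k$, and $\cV$ the top-$k$ eigenspace of $\bA_I^\top\bA_I-\diag\big(\sum_{i\in I}h(A_{ij})\big)_{j\le n}$. Run Assignment outside the fold.
\STATE In case (c), run Centers with $\eta=\epsilon/5$, $D=n$, $\cV=\R^n$. Run Assignment outside the fold.
\ENDFOR
\STATE \textbf{Output:} two rows share a cluster if the first fold containing neither of them says so.
\end{algorithmic}
\end{algorithm}

\section{Main results}

\subsection{The general case}

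\begin{thm}[General case]\label{thm:main}
There is an absolute constant $C$, and for each $\epsilon\in(0,1]$ a constant $C_\epsilon$, with the following property. Under any one of the conditions
\begin{align*}
\textup{(a)}\quad& m\ge CL/w, && \Delta^2\ge C\,\frac{\sigma^2}{w}\Big(L+\sqrt{\frac{n_*L}{m}}\Big),\\
\textup{(b)}\quad& m\ge w^{-C}L, && \Delta^2\ge C\Big(\sigma^2L+\frac{\sigma^2}{w}\sqrt{\frac{n_*L}{m}}+\frac{\nu}{w}\Big),\\
\textup{(c)}\quad& m\ge (n/w)^{C_\epsilon}L, && \Delta^2\ge C_\epsilon\big(\sigma^2L+\nu\,(n/w)^{\epsilon}\big),
\end{align*}
Algorithm~\ref{alg:all} runs in time polynomial in $m$ and $n$, and recovers $\{U_1,\dots,U_k\}$ with high probability.
\end{thm}

\begin{remark}[Optimality]
Take $\nu=\sigma^4/4$. The separation condition reduces to
\[
\Delta^2\ge \mathrm{const}\cdot\sigma^2\log m
\]
in case (c) whenever $\sigma^2\le(w/n)^\epsilon$, and in case (b) whenever $\sigma^2\le w$ and $m\ge n/w^2$. This order is necessary for every algorithm. Indeed, let $\sigma^2\le1/2$, and let the means be $\sigma^2$ times the indicators of disjoint sets of equal size. A row is then zero with probability at least $e^{-\Delta^2/\sigma^2}$. If $\Delta^2\le\frac12\sigma^2\log(wm)$ and $wm\to\infty$, any two given clusters both contain many zero rows with probability tending to one. Such rows cannot be told apart.
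\end{remark}

\begin{remark}[Comparison]
Up to constants, \eqref{eq:SC} implies the separation in (a), with $n_*$ chosen minimal. For $n_*\le mL$ this is the last condition in \eqref{eq:SC}. For $n_*>mL$ we have $n_*\sigma^2\gtrsim L$, so a Chernoff bound on the rows of the noisiest cluster gives $\|\bA-\E\bA\|^2\ge n_*\sigma^2/2$ with high probability. The first condition in \eqref{eq:SC} then suffices. The bound $m\ge CL/w$ serves to split the sample.

For fixed $k$, case (a) has the rate of \cite{NST,BT} when $\log n\lesssim\log m$, with no spectral assumption. For balanced clusters, cases (b) and (c) lower the required $\Delta^2/\sigma^2$ from a power of $k$ to $\log m$ in the regimes of the previous remark. The exponents in their sample sizes are large, and we have not optimized them. For dense mixtures with $\nu\asymp1$ we claim no improvement on \cite{GV,HL,KSS}. Proposition~\ref{prop:sq} describes an obstruction in that regime.
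\end{remark}

The theorem rests on four lemmas. The first concerns general observations, each having a hidden \emph{type} that determines its law.

\begin{lem}[Testing]\label{lem:test}
For each $\eta\in(0,1]$ there is $C'_\eta$ such that the following holds for $P\ge C'_\eta$. Suppose that $\dim\cV<P$, that the training observations are independent with fixed types, and that every type makes up at least a fraction $1/P$ of every batch. For each type, write $d=\E z$ and suppose that:
\begin{enumerate}
\item[(i)] the pairs $(z_j,y_j)$ are independent over $j$, with $|d_j|\le1$, $\var(z_j)\le1$, $\var(y_j)\le9$, and $0\le\E y_j-d_j^2\le P^{-\eta}$;
\item[(ii)] either $d=0$, or $\|d\|^2\ge C'_\eta\log P$ and $\dist(d,\cV)\le\|d\|/C'_\eta$.
\end{enumerate}
Then, on a fresh observation of any given type, the test decides correctly whether $d\neq0$ with probability at least $1-2/P$. This probability includes the randomness of training.
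\end{lem}

Call a fold \emph{balanced} if each of $I,I'$ contains between $1/12$ and $1/3$ of every cluster.

\begin{lem}[Centers]\label{lem:centers}
Fix a balanced fold. In case (b) with $n_*\le mL$, and in case (c), the output of Centers satisfies $\max_r\|\hmu_r-\bmu_r\|\le0.1\Delta$ with high probability, after relabeling.
\end{lem}

\begin{lem}[Assignment]\label{lem:assign}
Let $\hmu_r\in[0,\sigma^2]^n$ and $\|\hmu_r-\bmu_r\|\le0.1\Delta$ for all $r$. A fresh row is mislabeled with probability at most $k\exp(-\Delta^2/(30\sigma^2))$.
\end{lem}

\begin{lem}[Voting]\label{lem:vote}
Fix a balanced fold. In case (a), with high probability, Voting is correct on all pairs of rows outside the fold.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every case $wm$ exceeds a large multiple of $L$, so all folds are balanced with high probability. Case (b) with $n_*>mL$ implies case (a) with constant $C/2$, so Lemma~\ref{lem:vote} covers both. In the remaining cases, combine Lemmas~\ref{lem:centers} and~\ref{lem:assign} with a union bound over the rows. Any two rows lie outside some fold, so the output is correct. Whenever Testing is called we have $N\le m$, which gives the running time.
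\end{proof}

Some term like $\nu(n/w)^\epsilon$ appears to be needed for efficient algorithms. A \emph{statistical query} of tolerance $\theta$ returns the mean of a chosen function $\{0,1\}^n\to[-1,1]$, up to an adversarial error $\theta$. The next statement adapts the parity argument used for product mixtures in \cite{FOS,CM}; codes are also used in \cite{CV}. It concerns detection in a restricted model, so for clustering it is evidence of hardness only.

\begin{prop}\label{prop:sq}
Fix an integer $u\ge4$, and let $n=k$ be a large power of two. There is a family of equal-weight mixtures, with mean entries in $\{\frac14,\frac12,\frac34\}$ and $\Delta^2\ge k^{1/u}/64$, with the following property. Any algorithm that distinguishes each member from the uniform distribution with probability $2/3$ makes at least $\theta k^{u/4}/3$ statistical queries of tolerance $\theta$.
\end{prop}

\subsection{Implications for B-SBM}

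\begin{cor}[Special case: B-SBM]
Consider the B-SBM with known $p$ and $q$. If
\[
m\ge w^{-C}L\qquad\text{and}\qquad \frac{(p-q)^2}{p}\ge\frac{C}{\Delta_V}\Big(L+\frac1w\sqrt{\frac{nL}{m}}\Big),
\]
then the left clusters are recovered exactly in polynomial time, with high probability. If also $m\ge n/w^2$, it suffices that $(p-q)^2\Delta_V/p$ exceed a large constant times $\log m$.
\end{cor}

\begin{proof}
Apply case (b) with $\sigma^2=p$, $\nu=0$ and $n_*=n$. If $m\ge n/w^2$, the second term in parentheses is at most $\sqrt L$, and $L\le\log(2m)$.
\end{proof}

The corresponding corollary of \cite{SC} requires $(p-q)^2\Delta_V/p\ge\widetilde\Omega(k(m+n)/(wm))$, together with a lower bound on the density.

\section{Proofs}

Besides scalar Chernoff, Hoeffding and Bernstein bounds, we use four standard facts. The matrices in (F3) and (F4) have dimensions at most $m+n$.
\begin{enumerate}
\item[(F1)] Place items with nonnegative weights independently into bins. For any set of bins, the probability that all their loads exceed given thresholds is at most the product of the individual probabilities. The same holds for loads below thresholds. In either case, Hoeffding's bound applies to the number of such bins \cite{DR}.
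\item[(F2)] A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ \cite[Theorem 6.10]{BLM}.
\item[(F3)] Let $E$ have independent centered entries bounded by $1$, whose variances have row sums at most $\alpha$ and column sums at most $\beta$. Then $\|E\|^2\lesssim\alpha+\beta+L$ with high probability \cite[Corollary 3.12 and Remark 3.13]{BvH}.
\item[(F4)] Let $Y_i$ be independent centered symmetric matrices with $\E(\pm Y_i)^\ell\preceq\frac{\ell!}{2}R^{\ell-2}\Sigma_i$ for all $\ell\ge2$. Then $\|\sum_iY_i\|\lesssim(\|\sum_i\Sigma_i\|L)^{1/2}+RL$ with high probability \cite[Theorem 6.2]{Tropp}.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:test} (Testing)}

We take $C'_\eta$ large in terms of $b$ and $\Gamma$. There are at most $P$ types and at most $2bP^3\le P^4$ nodes, and the procedure uses $g_0t\le P$ batches. Also
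\begin{equation}\label{eq:par}
H^t\le P\le H^{2t},\qquad \Gamma^t\ge KP^{21}.
\end{equation}
Call a type \emph{$g$-large} if $\|d\|^2\ge2t\Gamma B^{2g}$. By (ii), every type with $d\ne0$ is $0$-large. For a given type and a node at depth $g$, with the blocks held fixed, write
\[
\delta_l=\E x_l,\qquad v_l=(1,\delta_l),\qquad \beta_l=\|v_l\|,\qquad \gamma_l=(1+B^{-g}\|d_{J_l}\|^2)^{1/2}.
\]
Thus $1\le\beta_l\le\gamma_l$.

\medskip\noindent\underline{Step 1: the random blocks.}
We show that, with probability $1-O(t/P^2)$, the following hold for all nodes, all types and all $l\le t$, where $g$ is the depth of the node:
\begin{align}
\gamma_1^2\cdots\gamma_l^2&\le P^8\Gamma^l &&\text{if the type is not $(g+1)$-large},\label{eq:up}\\
\beta_1^2\cdots\beta_l^2&\ge \Gamma^l/P &&\text{if the type is $g$-large}.\label{eq:low}
\end{align}
For \eqref{eq:up}, expand the product. Terms that place one coordinate in two blocks vanish, and the expectations of the others factorize. So the expected product is at most $(1+B^2\Gamma)^l\le P\Gamma^l$. By Markov's inequality, \eqref{eq:up} fails with probability at most $P^{-7}$.

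For \eqref{eq:low}, let $e=d-\Pi_\cV d$ and $\lambda=B^{-g}\|d\|^2/(2t)\ge\Gamma B^g$. Chernoff's and Markov's inequalities give
\[
\Pr(\|d_{J_l}\|^2<\lambda/2)\le e^{-\Gamma/8},\qquad \Pr(\|e_{J_l}\|^2>\lambda/4)\le4/(C'_\eta)^2\le e^{-\Gamma/8}.
\]
Put $\kappa=1/\log_2\Gamma$. By (F1), each of these two events occurs in $\kappa t/2$ or more blocks with probability at most $2^te^{-\Gamma\kappa t/16}\le\Gamma^{-t}\le P^{-7}$. In a block where neither occurs,
\[
\|\delta_l\|^2\ge B^{-g}(\|d_{J_l}\|^2-\|e_{J_l}\|^2)\ge\Gamma/4,
\]
because $(d-e)_{J_l}$ lies in the range of $Q_l$. In the other blocks $\beta_l\ge1$. The product in \eqref{eq:low} is therefore at least $(\Gamma/4)^l\Gamma^{-\kappa t}\ge8^{-t}\Gamma^l\ge\Gamma^l/P$.

A union bound proves the claim. From now on we fix blocks satisfying \eqref{eq:up} and \eqref{eq:low}.

\medskip\noindent\underline{Step 2: false alarms and leaves.}
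The $x_l$ are independent and have covariance at most $B^{-g}\Id$. With $\Lambda=\beta_1\cdots\beta_t$, this gives
\begin{equation}\label{eq:second}
\E\,\widetilde x\widetilde x^\top\preceq\prod_l(\beta_l^2+1)\,\Id\preceq P\Lambda^2\,\Id .
\end{equation}
At a leaf it also gives $\Pr(\|x_l-\delta_l\|\ge1)\le Pb^{-2g_0}$.

Suppose $d=0$. Some leaf fires with probability at most $tPb^{-g_0}\le t/P^2$. At an internal node, $\Lambda=1$ and $\E\|\Pi_{\cW_t}\widetilde x\|^2\le KP$, so the threshold $KP^7$ is reached with probability at most $P^{-6}$. Hence the root fires with probability $O(t/P^2)$.

For $d\neq0$ we prove the following, by induction from the leaves:
\begin{equation}\label{eq:ind}
\Pr(\text{a given node at depth $g$ does not fire on a fresh observation of a $g$-large type})\le1/P .
\end{equation}
At a leaf, \eqref{eq:low} and \eqref{eq:par} give an $l$ with $\beta_l^2\ge\Gamma/H^2\ge5$. Then $\|\delta_l\|\ge2$, and \eqref{eq:ind} follows.

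Now fix an internal node at depth $g$, and assume \eqref{eq:ind} for its children. Their subtrees read disjoint sets of coordinates, in training as well as in evaluation, so their decisions are independent. A fresh observation of a $(g+1)$-large type thus escapes all the children with probability at most $P^{-b}$. This proves \eqref{eq:ind} for such types. Call all other types \emph{moderate}.

\medskip\noindent\underline{Step 3: moments of the tensors.}
By (i),
\begin{equation}\label{eq:mean}
\E X_l=v_lv_l^\top+R_l,\qquad 0\preceq R_l\preceq P^{-\eta}\Id .
\end{equation}
In particular $\|\E X_l\|\le2\gamma_l^2$. Let $\Xi_l=X_l-\E X_l$ and $\zeta=z-d$, and let $F$ be a symmetric matrix with $\|F\|_{\rm F}=1$. The variable $\langle F,\Xi_l\rangle$ has four parts. They come from the first row and column, the off-diagonal terms $d_j\zeta_{j'}$, the off-diagonal terms $\zeta_j\zeta_{j'}$, and the $y_j$. Their standard deviations are at most $\sqrt2$, $2\gamma_l$, $\sqrt2$ and $3$. Hence $\Xi_l$, viewed as a vector, has covariance at most $(8\gamma_l)^2\Id$.

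We claim that, for a moderate type and unit vectors $f,f'$,
\begin{equation}\label{eq:var}
\big\|f^\top(X_1\otimes\cdots\otimes X_l)f'\big\|_{L^2}\le\prod_{l'\le l}(2\gamma_{l'}^2+8\gamma_{l'})\le P^9\Gamma^l .
\end{equation}
Expand the tensor product according to the set $U\subseteq[l]$ of factors in which $\Xi$ is chosen. Reshape $f,f'$ into matrices $F,F'$ whose rows are indexed by the factors in $U$. The term for $U$ equals
\[
\Big\langle\bigotimes_{l'\in U}\Xi_{l'},\ F\Big(\bigotimes_{l'\notin U}\E X_{l'}\Big)F'^\top\Big\rangle .
\]
The second matrix has Frobenius norm at most $\prod_{l'\notin U}2\gamma_{l'}^2$. By independence, the first, viewed as a vector, has second moment at most $\prod_{l'\in U}(8\gamma_{l'})^2\,\Id$. Summing over $U$ gives the first inequality in \eqref{eq:var}. The second follows from \eqref{eq:up} and $10^t\le P$.

\medskip\noindent\underline{Step 4: the learned subspaces.}
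Let $\widehat S_l'$ be the part of $\widehat S_l$ that comes from moderate types. By Step 2, $\widehat S_l=\widehat S_l'$ for all $l$, except with probability $tNP^{-b}=t/P^2$.

Given the trained descendants, let $\omega_\tau$ be the probability that no child fires on a fresh observation of type $\tau$. Let $\pi_{\tau,l}$ be the frequency of $\tau$ in batch $(g,l)$. Condition on the trained descendants and on $\cW_{l-1}$, which depend only on other batches. The indicator $\chi_i$ does not involve the node's own blocks. Hence $\widehat S'_l$ is an average of $N$ independent terms, and its mean is
\[
S_l=\Gamma^{-l}\sum_{\tau\text{ moderate}}\pi_{\tau,l}\,\omega_\tau\bigotimes_{l'\le l}\big(v_{\tau,l'}v_{\tau,l'}^\top+R_{\tau,l'}\big).
\]
Since $\dim\cF_l\le KP$, \eqref{eq:var} shows that the compression of $\widehat S_l'-S_l$ to $\cF_l$ has expected squared Frobenius norm at most $(KP)^2P^{18}/N=P^{-42}$. So, with probability at least $1-2t/P^2$, the compression of $\widehat S_l-S_l$ has norm at most $P^{-20}$ for every $l$. Call the training \emph{successful} in that event, and assume it for the rest of this step.

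Expand the tensor products in $S_l$. All the terms are positive semidefinite. Those with fewer than $c$ factors $R$ have total rank at most $P2^tP^{c-1}\le K$. By \eqref{eq:mean} and \eqref{eq:up}, the sum of the others has norm at most $2^tP^{8-\eta c}\le P^{-20}$. Weyl's inequality, applied to the compressions, now gives
\[
f^\top S_lf\le3P^{-20}\qquad\text{for all unit }f\in\cF_l\text{ orthogonal to }\cW_l .
\]

Fix a moderate $g$-large type $\tau$ with $\omega_\tau\ge1/(2P)$. Let $u_l=\bigotimes_{l'\le l}(v_{l'}/\beta_{l'})$, a unit vector. By \eqref{eq:low}, $S_l\succeq u_lu_l^\top/(2P^3)$. Therefore $\langle f,u_l\rangle^2\le6P^{-17}$ for all $f$ as above. Since $\dist(u_l,\cF_l)=\dist(u_{l-1},\cW_{l-1})$, Pythagoras' theorem and induction on $l$ yield
\begin{equation}\label{eq:close}
\dist(u_t,\cW_t)^2\le6tP^{-17}\le P^{-16}.
\end{equation}

\medskip\noindent\underline{Step 5: detection.}
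Take a fresh observation of this type. Then $\langle u_t,\widetilde x\rangle=\Lambda\prod_lY_l$, where the factors
\[
Y_l=1+\psi_l+\xi_l/\beta_l^2,\qquad \psi_l=\langle\delta_l,x_l-\delta_l\rangle/\beta_l^2,
\]
are independent, and $\E\psi_l^2\le\beta_l^{-2}$. Averaging over $\xi_l$ alone gives $\E[|Y_l|^{-1/2}\mid\psi_l]\le2\beta_l$. This is at most $4$ if $\beta_l\le2$. If $\beta_l>2$, then $|Y_l|\ge1/4$ unless $|\psi_l|>1/2$, so
\[
\E|Y_l|^{-1/2}\le2+\frac4{\beta_l^2}\cdot2\beta_l\le6 .
\]
By Markov's inequality, $|\langle u_t,\widetilde x\rangle|\ge P^{-6}\Lambda$ except with probability $6^tP^{-3}\le P^{-2}$.

By \eqref{eq:second} and \eqref{eq:close}, $|\langle u_t-\Pi_{\cW_t}u_t,\widetilde x\rangle|\le P^{-6}\Lambda/2$ except with probability $4P^{-3}$. When both bounds hold, \eqref{eq:low} and \eqref{eq:par} give
\[
\|\Pi_{\cW_t}\widetilde x\|^2\ge\tfrac14P^{-12}\Lambda^2\ge\tfrac14P^{-13}\Gamma^t\ge KP^7,
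\]
and the node fires.

If instead $\omega_\tau<1/(2P)$, some child fires with conditional probability at least $1-1/(2P)$. Including unsuccessful training, the node fails to fire with probability at most $1/(2P)+O(t/P^2)\le1/P$. This proves \eqref{eq:ind}. Applying it at the root, and adding the failure probability from Step 1, proves the lemma. \qed

\subsection{A bound on the noise}

Write $M=\E\bA$ and $E=\bA-M$. The next lemma will be applied to submatrices of $E$ and of $E^\top$. Similar bounds for Gram matrices with deleted diagonal appear in \cite{NST,BT}.

\begin{lem}\label{lem:noise}
Let $E$ be as in (F3), and let $\Pi$ be a fixed orthogonal projection of rank at most $k$. With high probability,
\[
\|\Pi E\|^2\lesssim\alpha+k+L,\qquad \|\off(E^\top E)\|\lesssim\sqrt{\alpha\beta L}+\alpha+L .
\]
\end{lem}

\begin{proof}
For a unit vector $f$, the function $\|E^\top f\|$ is convex and $1$-Lipschitz in $E$, with mean at most $\sqrt\alpha$. Apply (F2), after rescaling, on a $\frac12$-net of size at most $5^k$ of the unit sphere in the range of $\Pi$. This gives the first bound.

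If $\beta\le\alpha L$, the second bound follows from (F3), because $\|\off(E^\top E)\|\le\|E\|^2$. Suppose that $\beta>\alpha L$, and set $R=1+\alpha$. Let $x$ be a row of $E$, with variances $s_j$, and let $Y=\off(xx^\top)$. Then
\[
\|Y\|\le\|x\|^2,\qquad \|Yf\|^2=\sum_jx_j^2\Big(\sum_{j'\ne j}x_{j'}f_{j'}\Big)^2 .
\]
Tilt the law of $x$ by $\exp(\|x\|^2/R)$. The normalizing constant is at most $\prod_j(1+2s_j/R)\le e^2$. The tilted coordinates are independent, with second moments at most $3s_j$ and means at most $2s_j/R$ in absolute value. By Cauchy--Schwarz, each inner sum has tilted second moment at most $7\sum_js_jf_j^2$. Hence
\[
\E\big[e^{\|x\|^2/R}\,Y^2\big]\preceq21e^2\alpha\,\diag(s).
\]
Moreover $(\pm Y)^\ell\preceq(\ell-2)!\,R^{\ell-2}e^{\|x\|^2/R}Y^2$ for $\ell\ge2$. Summing over the rows, (F4) gives $\|\off(E^\top E)\|\lesssim\sqrt{\alpha\beta L}+(1+\alpha)L$. Finally, $\alpha L\le\sqrt{\alpha\beta L}$.
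\end{proof}

We also record that, in cases (a) and (b),
\begin{equation}\label{eq:Theta}
\Theta:=\sigma^2\sqrt{mn_*L}+k+L\lesssim wm\Delta^2/C .
\end{equation}
Here and below, hidden constants do not depend on $C$. The first term is bounded by hypothesis. If $\sigma^2>1/2$, either case gives $wm\Delta^2\ge CkL/2$ directly. If $\sigma^2\le1/2$, then $\|\bmu_r\|_1\le2n_*\sigma^2$, and so $\Delta^2\le4n_*\sigma^4$. Combined with $\Delta^4\ge C^2\sigma^4n_*L/(w^2m)$, this gives $wm\Delta^2\ge C^2L/(4w)\ge C^2kL/4$.

\subsection{Proof of Lemma \ref{lem:centers} (Centers)}

\underline{Step 1: the subspace $\cV$.}
In case (c) the means lie in $\cV$. In case (b) we show that, with high probability,
\begin{equation}\label{eq:V}
\max_r\dist(\bmu_r,\cV)^2\lesssim\Delta^2/C .
\end{equation}
Let $\Pi$ project onto the column space of $M_I$. The matrix that defines $\cV$ equals $\bA_I^\top\Pi\bA_I+R$, where
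\[
R=\off(E_I^\top E_I)-E_I^\top\Pi E_I-\diag\Big(\sum_{i\in I}\big(h(M_{ij})+h'(M_{ij})E_{ij}\big)\Big)_{j\le n}.
\]
Apply Lemma~\ref{lem:noise} with $\alpha=n_*\sigma^2$ and $\beta=m\sigma^2$. For the diagonal, use Hoeffding's inequality and $|h'(M_{ij})|\le\sigma^2$. We obtain
\[
\|R\|+\|\Pi E_I\|^2\lesssim\Theta+n_*\sigma^2+m\nu+\sigma^2\sqrt{mL}\lesssim wm\Delta^2/C .
\]
The last step uses \eqref{eq:Theta}, $n_*\le mL$, $m\ge w^{-2}$ and the separation in (b).

The matrix $\bA_I^\top\Pi\bA_I$ has rank at most $k$. By Weyl's inequality, every unit $f\perp\cV$ satisfies $\|\Pi\bA_If\|^2\le2\|R\|$. Since $M_If=\Pi\bA_If-\Pi E_If$, it follows that $\|M_If\|^2\lesssim wm\Delta^2/C$. On the other hand, $\|M_If\|^2\ge\frac{wm}{12}\langle\bmu_r,f\rangle^2$. This proves \eqref{eq:V}. We now condition on $\cV$, which is independent of the rows in $I'$.

\medskip\noindent\underline{Step 2: the hypotheses of Lemma \ref{lem:test}.}
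The type of an observation \eqref{eq:obs} is the pair $(r,s)$ of labels of its rows, and $d=(\bmu_r-\bmu_s)/\sqrt{2\varsigma}$. Clearly $|d_j|\le1$ and $\var(z_j)\le1$. Since $\E h(a_j)=h(\mu_{r,j})+\var(a_j)$,
\[
\E y_j-d_j^2=-\frac{h(\mu_{r,j})+h(\mu_{s,j})}{2\varsigma}\in[0,P^{-\eta}].
\]
Also $2\varsigma y_j=(p+q)(a_j+a_j')-2a_ja_j'-2pq$ has standard deviation at most $2\sigma^2(\sqrt2+1)$. So $\var(y_j)\le9$, and (i) holds.

Up to constants depending on $\eta$, $P$ is at most $w^{-6}$ in case (b), and at most $(n/w)^4$ in case (c). Up to such constants, $\varsigma\log P$ is therefore at most $\sigma^2L+\nu/w$ and $\sigma^2L+\nu(n/w)^\epsilon$, respectively. Together with \eqref{eq:V}, this gives (ii) for large $C$ or $C_\epsilon$. The same bounds on $P$, and $w\le1/2$, show that the total number of rows drawn satisfies $T(2PN+m_0)\le wm/24$.

\medskip\noindent\underline{Step 3: one round.}
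Given all earlier draws, the next row has label $r$ with probability at least $(wm/24)/(m/3)=w/8$. Condition on the earlier rounds. By Chernoff bounds, each of the following fails with probability at most $0.01$:
\begin{itemize}
\item every type has frequency at least $1/P$ in every batch (note that $w^2/64\ge2/P$);
\item every cluster contributes at least $100D/w$ of the $m_0$ further rows.
\end{itemize}
Condition on labels with these properties. By Lemma~\ref{lem:test}, the test errs on some pair of the $m_0$ rows with probability at most $m_0^2/P\le0.01$.

Let $\bar\ba_r$ be the average of those of the $m_0$ rows whose true label is $r$. Then $\E\|\Pi_\cV(\bar\ba_r-\bmu_r)\|^2\le\sigma^2w/100$. Since $kw\le1$, all these norms are at most $\sigma$ with probability at least $0.99$. Thus, with conditional probability at least $0.96$, the candidate has $k$ points and is within Hausdorff distance $\sigma$ of $\{\Pi_\cV\bmu_r\}_r$. Call such a candidate good.

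\medskip\noindent\underline{Step 4: the final estimated centers.}
With high probability, more than $T/2$ candidates are good. Then any good candidate meets the selection rule, and any candidate that meets it is within $2\sigma$ of a good one. So each $\bmu_r$ is within $3\sigma+\dist(\bmu_r,\cV)\le0.1\Delta$ of one of the $k$ selected points. These points are distinct for distinct $r$. Clipping projects onto a convex set containing $\bmu_r$, so it cannot increase the error. \qed

\subsection{Proof of Lemma \ref{lem:assign} (Assignment)}

We follow the argument of \cite{SC}; clipping is what removes their factor $1/w$. Let $\ba$ have mean $\bmu_r$, and put $v=\hmu_r-\hmu_s$ for some $s\ne r$. Then $\|v\|\ge0.8\Delta$ and $\|v\|_\infty\le\sigma^2$. Moreover,
\[
\|\ba-\hmu_s\|^2-\|\ba-\hmu_r\|^2=\|v\|^2+2\langle\ba-\hmu_r,v\rangle\ge\tfrac34\|v\|^2+2\langle\ba-\bmu_r,v\rangle .
\]
The last inner product has variance at most $\sigma^2\|v\|^2$, and its summands are bounded by $\sigma^2$. By Bernstein's inequality, it is at most $-\frac38\|v\|^2$ with probability at most $\exp(-\|v\|^2/(16\sigma^2))$. A union bound over $s$ finishes the proof. \qed

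\subsection{Proof of Lemma \ref{lem:vote} (Voting)}

\underline{Step 1: the subspace $\cX$.}
We show that, with high probability,
\begin{equation}\label{eq:X}
\|M_I^\top f\|^2\lesssim wm\Delta^2/C\qquad\text{for all unit }f\perp\cX .
\end{equation}
Condition on $J_0$. Let $A_0,M_0,E_0$ be the restrictions to $I\times J_0$, and $A_0',M_0',E_0'$ the restrictions to $I'\times J_0$. Balance gives $\|M_0v\|\le2\|M_0'v\|$ for all $v$. Let $\Pi$ project onto the span of the restricted means. Then
\[
A_0A_0'^\top=A_0\Pi A_0'^\top+R,\qquad R=E_0(\Id-\Pi)E_0'^\top .
\]
Put $\rho=\max\{\|E_0\Pi\|,\|E_0'\Pi\|\}$. Lemma~\ref{lem:noise}, applied to the transpose of $E_{I\cup I',J_0}$, gives $\|R\|+\rho^2\lesssim\Theta+m\sigma^2$.

For a unit $f\perp\cX$, let $v=\Pi A_0^\top f$. As $A_0\Pi A_0'^\top$ has rank at most $k$, Weyl's inequality gives $\|A_0'v\|\le2\|R\|$. Therefore
\[
\|v\|^2=f^\top A_0v\le2\|M_0'v\|+\rho\|v\|\le4\|R\|+3\rho\|v\| .
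\]
It follows that $\|M_0^\top f\|^2\le(\|v\|+\rho)^2\lesssim\Theta+m\sigma^2$.

It remains to pass from $J_0$ to all the columns. Let $\Sigma=M_IM_I^\top+C_1Lm\sigma^4\Id$, with $C_1$ a large absolute constant, and let $W_j=\Sigma^{-1/2}M_{I,j}M_{I,j}^\top\Sigma^{-1/2}$. Then $\|W_j\|\le1/(C_1L)$ and $\sum_jW_j\preceq\Id$. By (F4), $\|\sum_j(\mathbf 1\{j\in J_0\}-\frac12)W_j\|\le\frac14$ with high probability. This implies
\[
M_IM_I^\top\preceq4M_0M_0^\top+C_1Lm\sigma^4\Id .
\]
Hence $\|M_I^\top f\|^2\lesssim\Theta+m\sigma^2L$, and \eqref{eq:X} follows from \eqref{eq:Theta} and (a).

\medskip\noindent\underline{Step 2: regular blocks.}
Fix $r\ne s$ and let $d=\bmu_r-\bmu_s$. Since $d_j^2\le\sigma^2$, Chernoff's bound gives $\lambda:=\sum_{j\notin J_0}d_j^2\ge\Delta^2/4$ with high probability, for all such pairs. Condition on $J_0$ and on the training entries in those columns.

Let $x$ be the projection onto $\cX$ of $\mathbf 1_{I\cap U_r}/|I\cap U_r|-\mathbf 1_{I\cap U_s}/|I\cap U_s|$. The latter vector has squared norm at most $24/(wm)$. By \eqref{eq:X},
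\[
\bA_I^\top x=d+e+\zeta,\qquad \|e\|^2\lesssim\Delta^2/C,\qquad\zeta=E_I^\top x .
\]
The $\zeta_j$ with $j\notin J_0$ are independent and centered. Their variances are at most $\sigma^2$, and sum to at most $S=24n_*\sigma^2/(wm)$. Call a block $J$ \emph{regular} if
\[
\|d_J\|^2\ge\frac{\lambda}{2T},\qquad\|e_J\|^2\le\frac{\lambda}{32T},\qquad\sum_{j\in J}\var(\zeta_j)\le\frac{100S}{T}.
\]
For large $C$, each requirement fails with probability at most $0.01$, by Chernoff's or Markov's inequality. By (F1), at least $0.85T$ blocks are regular, except with probability $e^{-\Omega(T)}$.

\medskip\noindent\underline{Step 3: the votes.}
Condition also on the blocks, so that the votes on a given pair of rows are independent. Take rows $\ba,\ba'$ outside the fold, with labels $r,s$. For a regular block $J=J_l$, Chebyshev's and Markov's inequalities show that, with probability at least $0.97$,
\[
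|\langle\zeta_J,d_J\rangle|\le\tfrac14\|d_J\|^2,\qquad\|\zeta_J\|^2\le10^4S/T,\qquad\|\Pi_{\cV_l}(\ba-\ba'-d)_J\|^2\le200k\sigma^2 .
\]
The vector $(d+e+\zeta)_J$ lies in $\cV_l$, and its inner product with $d_J$ is then at least $\|d_J\|^2/2$. Consequently,
\[
\|\Pi_{\cV_l}d_J\|^2\gtrsim\min\Big\{\|d_J\|^2,\frac{T\|d_J\|^4}{S}\Big\}\gtrsim\min\Big\{\frac{\Delta^2}{T},\frac{wm\Delta^4}{Tn_*\sigma^2}\Big\}\gtrsim\frac{C\sigma^2}{w}.
\]
For large $C$ this exceeds $800k\sigma^2$, so the block votes to separate the rows.

If two rows have the same label, Markov's inequality shows that each block votes to separate them with probability at most $0.01$. In both situations the majority is wrong with probability $e^{-\Omega(T)}$. A union bound over pairs of rows completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sq}}

Let $s=\lfloor k^{1/u}/2\rfloor$, and draw $g_1,\dots,g_s$ uniformly from $\mathbb F_2^{\log_2k}$. With probability at least $1-s^u/k-ke^{-s/8}>0$, any $u$ of them are linearly independent, and every $x\neq0$ has $\langle g_i,x\rangle=1$ for at least $s/4$ indices $i$. Fix such vectors.

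For an injection $\pi:[s]\to[n]$, define a mixture with components indexed by $x\in\mathbb F_2^{\log_2k}$. Put $\mu_{x,\pi(i)}=\frac12-\frac14(-1)^{\langle g_i,x\rangle}$, and let all other entries equal $\frac12$. Then $\Delta^2\ge s/16\ge k^{1/u}/64$.

Under this mixture, a nontrivial parity has mean zero unless its support is $\pi(U)$ for some $U\subseteq[s]$ with $|U|>u$. The mean of a query $\phi$ therefore differs from its uniform mean by at most $\sum_{|U|>u}|\widehat\phi(\pi(U))|$. By Parseval's identity and Cauchy--Schwarz, the average of this sum over $\pi$ is at most
\[
\sum_{i=u+1}^s\binom si\binom ni^{-1/2}\le\sum_{i>u}(s^2/n)^{i/2}\le k^{-u/4}.
\]
Consider an algorithm making $Q$ queries. For a random $\pi$, the uniform means are valid answers to all of them, except with probability $Qk^{-u/4}/\theta$. Success with probability $2/3$ forces this quantity to be at least $1/3$. \qed

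\begin{thebibliography}{99}\small
\bibitem{BvH} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BT} G. Braun and H. Tyagi. Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.
\bibitem{CV} A. Carpentier and N. Verzelen. Low-degree polynomials lower bounds for clustering in small dimension. arXiv:2610.37272.
\bibitem{CR} K. Chaudhuri and S. Rao. Learning mixtures of product distributions using correlations and independence. \emph{COLT}, 2008.
\bibitem{CM} S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.
\bibitem{DK} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
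\bibitem{DD} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms}, 1998.
\bibitem{FOS} J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Comput.}, 2008.
\bibitem{FP} L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. \emph{COLT}, 2016.
\bibitem{GV} C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547.
\bibitem{HL} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem{KSS} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
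\bibitem{LL} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem{Mitra} P. Mitra. A simple algorithm for clustering discrete distributions. arXiv:2604.23512. The algorithm dates from 2008.
\bibitem{NST} M. Ndaoud, S. Sigalla and A. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem{Qing} H. Qing. Exact community recovery in bipartite networks. arXiv:2609.12445.
\bibitem{SC} M. Seif and Y. Chen. Clustering mixtures of discrete distributions: a note on Mitra's algorithm. arXiv preprint, May 2024.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\end{document}
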